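\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\renewcommand{\abstractname}{Summary}

\title{A short termination proof for the real-valued auction algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general auction of Walsh and Dieci solves discrete optimal transport
problems with arbitrary real costs and weights. Their main theorem states that
it stops after finitely many iterations on every feasible problem. We give a
short, self-contained proof. Feasibility keeps prices bounded, and once prices
are near their limits, unsatisfied demands may merge but can no longer split.
The proof allows any choice of bidders at each iteration and does not need the
Hungry Cannibal rule. The error bound follows in a few lines.
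\end{abstract}

\section{Introduction}

Auction algorithms solve transport problems by letting sinks compete for supply
at rising prices. For the assignment problem it is easy to say why they stop:
each successful bid lifts a price by a fixed amount, and feasibility keeps the
prices bounded.

With real-valued weights, however, a bid may capture only a sliver of a source
and leave its price unchanged. Nothing obvious prevents these slivers from
shrinking forever. Walsh and Dieci~\cite{WD} proved that their \emph{general
auction} terminates nonetheless. Their argument begins with an induction on
bids that leave a price steady. It then divides the sources into four classes
by their limiting behavior, shows that these induce a partition of the sinks,
and eliminates three classes of sinks by separate contradictions.

We give a proof that needs neither the induction nor the partition. It follows
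one quantity, the \emph{smallest positive unsatisfied demand}. In an infinite
run this quantity would eventually be nondecreasing, and every later iteration
would remove at least that much supply from competition for good. Since supply
is finite, there is no infinite run.

\section{Background}

\subsection{Transport problem}

We are given finitely many sinks $i$ with demands $d_i>0$ and finitely many
sources $j$ with supplies $s_j>0$, where
\[
L:=\sum_i d_i=\sum_j s_j .
\]
Sink $i$ is adjacent to a nonempty set $A(i)$ of sources, and each arc $(i,j)$
with $j\in A(i)$ has a real cost coefficient $c_{ij}$. A \emph{feasible
transport plan} is a family of flows $f_{ij}\ge0$ on the arcs, with
$\sum_j f_{ij}=d_i$ and $\sum_i f_{ij}=s_j$. Following the sign convention
of~\cite{WD}, we seek to maximize
\[
P(f):=\sum_{i,j}c_{ij}f_{ij}.
\]

\subsection{Earlier termination arguments}\label{s:earlier}

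The auction method is due to Bertsekas~\cite{B88}, and Bertsekas and
Casta\~n\'on~\cite{BC} extended it to transport problems with integer weights.
Our Theorems~\ref{t:cs}, \ref{t:bounded} and~\ref{t:error} adapt the standard
arguments of that theory (see~\cite[Ch.~7]{B98}), and each has a counterpart
in~\cite{WD}.

The only termination proof we know for the general auction is the original
one~\cite[Theorem~3]{WD}. We borrow one further observation from it: when a
price is within $\eps$ of its limit, new bids exceed that limit. Walsh and
Dieci measure progress by the \emph{total} unsatisfied demand of a class of
sinks, over rounds in which every unsatisfied member of the class bids. Using
the smallest demand instead lets us treat attained and unattained limits
together, with no assumption about who bids.

Our proof also separates the steps that exhaust something from those that pass
an amount along whole. This is the distinction between saturating and
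nonsaturating pushes in the method of Goldberg and Tarjan~\cite{GT}. Kapoor and
Sarwat~\cite[Lemma~2.8]{KS} use it for a related auction, but appeal to bounded
denominators to count the steps of the second kind. For irrational data, the
closest precedent is the theorem of Dean, Goemans and Immorlica~\cite{DGI} that
the Gale--Shapley algorithm for stable allocation always terminates, although
the Ford--Fulkerson algorithm need not. Our merging argument is in the spirit
of these works, and we claim novelty only for its use here. None of the results
mentioned in this section is assumed below.

\section{General auction for the transport problem}

\subsection{Description and terminology}

Sources are also called \emph{lots}. Each lot $j$ keeps a list of
\emph{claims}, initially empty. A claim $(i;b,q)$ records that sink $i$ holds a
quantity $q>0$ of the lot at unit price $b$. The \emph{available supply} $S_j$
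is $s_j$ minus the quantity claimed on $j$, and $j$ is \emph{full} if $S_j=0$.
The \emph{unsatisfied demand} $D_i$ is $d_i$ minus the quantity held by $i$,
and $i$ is \emph{satisfied} if $D_i=0$.

The \emph{lot price} $p_j$ is the lowest price of a claim on $j$, or a given
initial price $p_j^0\in\mathbb R$ if there is no claim. We always evaluate lot
prices between iterations.

\subsection{Iteration}\label{s:iteration}

Fix a step size $\eps>0$. The two phases below are repeated until every sink is
satisfied. All ties may be broken arbitrarily.

\subsubsection{Bidding phase}

Choose any nonempty set $\tilde I$ of unsatisfied sinks. Each $i\in\tilde I$
selects a lot $j\in A(i)$ that maximizes $c_{ij}-p_j$ and computes
\[
w_i:=\max_{k\in A(i)\setminus\{j\}}(c_{ik}-p_k).
\]
If $A(i)=\{j\}$, then $w_i$ may be any real number not exceeding $c_{ij}-p_j$.
Sink $i$ places the bid $(i;b,q)$ on $j$, where
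\begin{equation}\label{e:bid}
b:=c_{ij}-w_i+\eps,\qquad q:=\min\{D_i,s_j\}.
\end{equation}
These definitions give
\begin{align}
b&\ge p_j+\eps,\label{e:step}\\
c_{ij}-b&\ge c_{ik}-p_k-\eps
\qquad\text{for all }k\in A(i)\setminus\{j\}.\label{e:second}
\end{align}

\subsubsection{Claims phase}

The bids are resolved one at a time, in any order. A bid $(i;b,q)$ on $j$ is
resolved as follows.
\begin{enumerate}
\item While $S_j<q$ and $j$ has a claim of price at most $b$:
  \begin{enumerate}
  \item Select a lowest-priced claim $(k;b',q')$ on $j$.
  \item (Hungry Cannibal rule.) If $k=i$, increase $q$ by $q'$.
  \item Release the quantity $\min\{q-S_j,\,q'\}$ from this claim, so that
  $S_j$ and $D_k$ grow by that amount. Delete the claim if nothing is left.
  \end{enumerate}
\item If $S_j>0$, give $i$ a new claim on $j$ of price $b$ and quantity
$\min\{q,S_j\}$.
\end{enumerate}
Our proofs remain valid if Step~1(b) is omitted, or if ``at most $b$'' is
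replaced by ``less than $b$.''

Each pass of the loop deletes a claim or makes $S_j=q$, so the loop ends. When
the Hungry Cannibal rule applies, the selected claim is deleted, and $q$ and
$D_i$ both grow by $q'$. Other bids can only increase $D_i$, so $q\le D_i$
still holds on reaching Step~2. Thus no sink ever holds more than its demand.
Finally, every pass leaves $S_j\le q$, which gives the following fact.
\begin{itemize}
\item[(F)] A bid with $q<S_j$ is met from available supply and disturbs no
claim. A bid with $q\ge S_j$ leaves the lot full.
\end{itemize}
In particular, from one bid to the next, a full lot stays full and a nonempty
claim list stays nonempty.

\subsection{Two points of interpretation}

In two places~\cite{WD} offers two versions of a rule. In each case we have
taken the version under which the termination theorem is true.

First, Step~1(c) releases only the shortfall $q-S_j$, as prescribed in the text
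of~\cite[Section~3.1]{WD}. The displayed formula~\cite[Eq.~(33)]{WD} has $q$ in
place of $q-S_j$, and must be a misprint. To see this, take three sinks of
demand $2$ and two lots of supply $3$, with all arcs present, equal costs, zero
initial prices, and one bidder per iteration. After two iterations each lot
carries one claim of quantity $2$. Under the displayed formula, every later bid
replaces one such claim by another, forever.

Second, when $A(i)=\{j\}$, Walsh and Dieci take $w_i$ to be either $-\infty$ or
a finite stand-in. We allow every finite stand-in. A literal $-\infty$ can
cause cycling. Take three unit demands, supplies $(2,1)$, $A(1)=\{1\}$ and
$A(2)=A(3)=\{1,2\}$. Bids by sinks $1$ and $2$ make both prices infinite, after
which sinks $2$ and $3$ may displace each other on lot $2$ indefinitely.

\section{Mathematical results}

\subsection{Termination of the general auction}

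Theorems~\ref{t:cs} and~\ref{t:bounded} are the familiar part of the argument.
The difficulty caused by real weights is met in Theorem~\ref{t:main}.

\subsubsection{Prices never fall, and $\eps$-complementary slackness holds}

\begin{theorem}\label{t:cs}
Lot prices are nondecreasing. Between iterations, if sink $i$ holds a claim on
lot $j$, then
\begin{equation}\label{e:cs}
c_{ij}-p_j\ge c_{ik}-p_k-\eps\qquad\text{for all }k\in A(i).
\end{equation}
\end{theorem}

\begin{proof}
The claims on $j$ at the start of an iteration have price at least $p_j$, and
by~\eqref{e:step} so do those created during it. Since a nonempty list stays
nonempty, $p_j$ cannot fall. Inequality~\eqref{e:second} therefore persists
after the bid is made. It yields~\eqref{e:cs} for $k\ne j$, because $p_j\le b$
as long as a claim of price $b$ remains on $j$. The case $k=j$ is trivial.
\end{proof}

\subsubsection{Feasibility keeps prices bounded}

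\begin{theorem}\label{t:bounded}
If a feasible transport plan exists, then lot prices are bounded along any run.
\end{theorem}

\begin{proof}
We may assume the run is infinite. Let $U$ be the set of lots whose prices tend
to infinity, and let $B:=\{i: A(i)\subseteq U\}$. A feasible plan serves $B$
entirely from $U$, so
\begin{equation}\label{e:hall}
\sum_{i\in B}d_i\le\sum_{j\in U}s_j .
\end{equation}
By~(F), a lot that never becomes full never loses a claim, so its price is
bounded. Hence every lot in $U$ is eventually full.

A sink $i\notin B$ is adjacent to some lot $k$ of bounded price. Eventually
$c_{ij}-p_j<c_{ik}-p_k-\eps$ for all $j\in A(i)\cap U$. From then on $i$ does
not bid in $U$, and by~\eqref{e:cs} it holds no claim there.

So at the start of every sufficiently late iteration, the sinks of $B$ hold the
whole supply of $U$. By~\eqref{e:hall} they are all satisfied, and they do not
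bid either. Thus the lots in $U$ receive only finitely many bids, which forces
$U=\varnothing$.
\end{proof}

\subsubsection{Every run is finite}

\begin{theorem}[Walsh and Dieci]\label{t:main}
Let $\eps>0$, and suppose that a feasible transport plan exists. Then the
general auction stops after finitely many iterations, however the choices in
Section~\ref{s:iteration} are made.
\end{theorem}

\begin{proof}
Suppose a run is infinite. By Theorems~\ref{t:cs} and~\ref{t:bounded}, each
price $p_j$ rises to a finite limit $\ell_j$. Call a claim on $j$ \emph{low} if
its price is at most $\ell_j$. Once $p_j>\ell_j-\eps$, every bid price on $j$
exceeds $\ell_j$ by~\eqref{e:step}, so only finitely many low claims are ever
created. A claim is deleted at most once, and a lot becomes full at most once.
After discarding finitely many iterations, we may therefore assume that
\begin{quote}
every bid price on a lot $j$ exceeds $\ell_j$, no low claim is deleted, and no
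lot becomes full.
\end{quote}

Consider a bid $(i;b,q)$ on $j$ as it comes up for resolution.
\begin{itemize}
\item If $S_j>0$, then $q<S_j$ by~(F), since $j$ does not become full. The bid
takes $q$ from available supply.
\item If $S_j=0$, then $j$ was already full at the start of the iteration. It
then had a claim of price $p_j\le\ell_j<b$, and this low claim is still there.
So the loop is entered and selects a low claim $(k;b',q')$. As that claim is
not deleted, the Hungry Cannibal rule does not apply and $q<q'$. The bid takes
exactly $q$ from that one claim.
\end{itemize}
In both cases $q<s_j$. By~\eqref{e:bid}, $q$ is therefore the whole of $D_i$,
as it stood at the start of the iteration.

Thus each bidder's unsatisfied demand is either absorbed by available supply or
handed, undivided, to a single sink. Writing $D$ and $D'$ for the unsatisfied
demands before and after the iteration, we have
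\[
D_k'=\sum_{\substack{i\in\tilde I\\ i\text{ takes from }k}}D_i
\;+\;\begin{cases}0,&k\in\tilde I,\\ D_k,&k\notin\tilde I.\end{cases}
\]
It follows that the smallest positive unsatisfied demand never decreases. Let
$\delta>0$ be its value at the start of the first remaining iteration.

Every remaining iteration now creates a claim of quantity at least $\delta$.
These claims are not low, so by the two cases above they are never reduced.
Their total quantity eventually exceeds the total supply $L$, a contradiction.
\end{proof}

\subsection{Optimality of the general auction}

\subsubsection{The final plan is within $L\eps$ of optimal}

\begin{theorem}[Walsh and Dieci]\label{t:error}
At termination, let $f_{ij}$ be the total quantity that sink $i$ holds on lot
$j$. Then $f$ is feasible, and $P(f)\ge P(g)-L\eps$ for every feasible plan $g$.
\end{theorem}

\begin{proof}
All sinks are satisfied and total demand equals total supply, so all lots are
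full and $f$ is feasible. Put $x_i:=\max_{k\in A(i)}(c_{ik}-p_k)$. Then
$c_{ij}\le x_i+p_j$ on every arc, and~\eqref{e:cs} gives
$x_i+p_j\le c_{ij}+\eps$ wherever $f_{ij}>0$. Since $f$ and $g$ have the same
row and column sums,
\[
P(g)\le\sum_{i,j}g_{ij}(x_i+p_j)=\sum_{i,j}f_{ij}(x_i+p_j)\le P(f)+L\eps .
\qedhere
\]
\end{proof}

\section{Conclusions}

The general auction terminates on real-valued data because, under bounded
prices, only finitely many bids can fill a lot or use up a low claim. After the
last of them, unsatisfied demand is never split again, so the quantities bid
stay bounded away from zero.

The argument makes no fairness assumption, so it covers a single bidder per
iteration, all unsatisfied sinks bidding together, and every schedule in
between. It also confirms the remark in~\cite[Section~3.4]{WD} that the Hungry
Cannibal rule, which is assumed in the proofs there, is not needed for
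termination or for the error bound. Like the original proof, it gives no
explicit bound on the number of iterations.

\end{document}
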